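# The cost of unknown margins in high-dimensional independence testing against a fixed copula

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider testing the mutual independence of $d$ continuous variables from $n$ observations. Under the alternative, the dependency graph has bounded degree and $s$ unknown pairs share a fixed copula, which need not have a density. Suppose that $s=o(d)$ and $\ln s/\ln d\to\beta\in[0,1]$, with $s$ bounded if $\beta=0$. We prove that the minimax sample size is $\{\kappa+o(1)\}\ln(d/s)$, and we express $\kappa$ through the doubly minimised Rényi information of the copula. The lower bound holds for all tests, in the worst case over the margins. One rank test attains it without knowing the copula or $s$. We also find the constant for known margins. For Gaussian copulas, unknown margins cost nothing at $\beta=0$ and a factor in $(1,2]$ at every $\beta>0$. For each $\beta\in(0,1)$, there is a copula for which one observation suffices with known margins, while order $\ln d$ observations are needed otherwise. The adaptive Kendall test of Shi, Jiang, Du, and Miao (2024) misses the bound for every copula and every $\beta$.

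**KEYWORDS** Complete independence; detection boundary; high dimensions; Kendall's tau; rank test; Rényi information

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62G10; 62G20; 62H15

## 1. Introduction

Rank methods are a standard way to test independence when little is known about the marginal distributions. Let $\boldsymbol X=(X_1,\ldots,X_d)^\top$ have continuous margins. From $n$ independent copies of $\boldsymbol X$, we wish to test

$$H_0: X_1,\ldots,X_d\ \text{ are mutually independent.}$$

In the bivariate case, ranks can be fully efficient. Groeneboom, Lepage, and Ruymgaart (1976) constructed rank tests of independence with the best exact Bahadur slope.

In high dimensions, Mao (2018) and Leung and Drton (2018) studied $L_2$-type rank statistics, which are aimed at dense alternatives. Han, Chen, and Liu (2017) and Drton, Han, and Shi (2020) studied $L_\infty$-type statistics and proved their rate optimality against sparse alternatives. Shi, Jiang, Du, and Miao (2024) combined the two types for Kendall's tau. They derived the null limit for $\ln d=o(n^{1/3})$ and examined power by simulation. Wang, Liu, Feng, and Ma (2024) treated other rank correlations, and Zhao, Wang, and Feng (2026) added $L_q$-type statistics for intermediate sparsity.

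The test of Shi et al. (2024) has two attractions: it is distribution-free, and it adapts to the sparsity. We ask how far a test with these properties can be improved. Given a fixed form of dependence, how few observations can be enough, and does either property have a cost?

Sharp boundaries are known for sparse mixtures of independent observations (Ingster 1997; Donoho and Jin 2004; Cai and Wu 2014). Rank versions of higher criticism were analysed by Arias-Castro, Huang, and Verzelen (2020), for dependence confined to a few observations of one pair, and by Stoepker, Castro, and Arias-Castro (2025), for anomaly detection. Our question calls for a lower bound that distinguishes unknown margins from known ones.

In this paper, we obtain the exact first-order sample size when $s=o(d)$ pairs have an arbitrary fixed copula and the dependency graph has bounded degree. Adaptation to the sparsity and to the copula turns out to be free. Unknown margins are free when $s$ is bounded, in agreement with the Bahadur theory. They can have a strictly positive cost once $s$ is a positive power of $d$, and they do so for every nondegenerate dependent Gaussian copula.

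The answer involves a dependence measure due to Tomamichel and Hayashi (2018) and Lapidoth and Pfister (2018, 2019). They used it for error exponents in testing one finite-alphabet pair against product distributions. To our knowledge, it has not previously been identified as the quantity governing rank tests in high dimensions.

Section 2 defines the alternatives and the information measures. Section 3 contains the lower bound and a test that attains it. Section 4 determines the power of the adaptive Kendall test. Section 5 applies the results to two families of copulas, and Section 6 concludes. The proofs are in the Appendixes.

## 2. Preliminary: the alternatives and two measures of dependence

A copula is a probability measure on $[0,1]^2$ with uniform margins. Let $\Pi$ be the uniform law on the square. Throughout, a copula $P\ne\Pi$, an integer $\Delta\ge1$ and a level $\alpha\in(0,1)$ are fixed. Put $N=d(d-1)/2$.

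A graph on $\{1,\ldots,d\}$ is a *dependency graph* if two disjoint sets of coordinates are independent whenever no edge joins them. Let $\mathcal A$ be the class of laws of $\boldsymbol X$ such that

- the margins are continuous;
- there is a dependency graph of maximum degree at most $\Delta$;
- at least $s\ge1$ pairs of coordinates have copula $P$, in one of their two orders.

This allows block models and moving averages of bounded order. A *matching alternative* is a member of $\mathcal A$ with $s$ disjoint pairs of copula $P$, in which these pairs and all remaining coordinates are mutually independent.

A test $\varphi$ is a measurable function of the data with values in $[0,1]$. With *unknown margins*, it has level $\alpha$ if $\mathrm E\varphi\le\alpha$ under every product of continuous laws. Its worst-case power is $\inf_{\mathcal A}\mathrm E\varphi$. With *known margins*, both hypotheses are restricted to $U[0,1]$ margins.

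Write $D=D_1$ for the Kullback–Leibler divergence. For $t>1$, let

$$D_t(Q\|R)=\frac1{t-1}\ln\int\Big(\frac{\mathrm dQ}{\mathrm dR}\Big)^t\mathrm dR,$$

with value $\infty$ unless $Q\ll R$. The mutual information of a bivariate law with margins $Q^{(1)},Q^{(2)}$ is $I(Q)=D(Q\|Q^{(1)}\otimes Q^{(2)})$. For $1<t\le2$, define

$$K_t(P)=D_t(P\|\Pi),\qquad J_t(P)=\inf_{\mu,\nu}D_t(P\|\mu\otimes\nu),\tag{1}$$

where $\mu$ and $\nu$ range over laws on $[0,1]$. Then $0<I(P)\le J_t(P)\le K_t(P)\le\infty$. We use the same definitions on a finite grid.

For $b$ a power of two, let $Q_{[b]}$ be the law on $\{1,\ldots,b\}^2$ obtained by dividing the square into $b^2$ equal cells.

**Lemma 2.1** (Lapidoth and Pfister 2019)**:** *For $1<t\le2$,*

$$(t-1)J_t(P_{[b]})=\max_{Q\ll P_{[b]}}\{(t-1)I(Q)-tD(Q\|P_{[b]})\}.\tag{2}$$

*The function being maximised is continuous and concave. The same holds with $K_t$ in place of $J_t$ and $D(Q\|\Pi_{[b]})$ in place of $I(Q)$.*

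The next lemma lets us avoid all regularity conditions on $P$.

**Lemma 2.2:** *Let $b\to\infty$ through powers of two. For laws $Q,R$ on the square and $1\le t\le2$, we have $D_t(Q_{[b]}\|R_{[b]})\uparrow D_t(Q\|R)$. For $1<t\le2$, we have $J_t(P_{[b]})\uparrow J_t(P)$. Consequently, if $D(Q\|P)<\infty$,*

$$J_t(P)\ge I(Q)-\frac t{t-1}D(Q\|P).\tag{3}$$

## 3. The lower bound and the proposed test method

The lower bound rests on two lemmas. The first reduces arbitrary tests to rank tests. It adapts the use of Ramsey's theorem to obtain order invariance (Moran, Snir, and Manber 1985).

**Lemma 3.1:** *Fix $n$, $d$, a test $\varphi$ and $\epsilon>0$. There are a rank test $\varphi'$ and a random choice of continuous margins with the following property. For every $d$-dimensional copula, the rejection probability of $\varphi$, averaged over the margins, is within $\epsilon$ of that of $\varphi'$.*

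The second is a truncated second moment bound in the manner of Ingster (1997). For related detection problems with hidden matchings, see Paslev and Huleihel (2023) and Wee and Mao (2025).

**Lemma 3.2:** *Let $m$ be a probability measure, and let $L$ be the density, with respect to $m\otimes m$, of a law with both margins equal to $m$. Let $s\le d/4$ and $\mathbb P_0=m^{\otimes d}$. Let $\mathbb P_1$ have density $\mathrm E_{\mathcal M}\prod_{(k,\ell)\in\mathcal M}L(\xi_k,\xi_\ell)$, where $\mathcal M$ is a uniformly chosen set of $s$ disjoint ordered pairs. For $T>0$, put*

$$\eta_1=s\int_{L>T}L\,\mathrm dm^{\otimes2},\qquad \eta_2=\frac{16s^2}{d^2}\int_{L\le T}L^2\,\mathrm dm^{\otimes2}.$$

*If $\eta_2\le1/2$, then $2\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\eta_1+(2\eta_1+2\eta_2)^{1/2}$.*

These lemmas give a bound for finite samples.

**Theorem 3.1:** *Let $n\ge1$, $s\le d/4$ and $1<t\le2$. With unknown margins, every test of level $\alpha$ satisfies*

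$$\inf_{\mathcal A}\mathrm E\varphi\le\alpha+6\big\{s^td^{2-2t}e^{(t-1)nJ_t(P)}\big\}^{1/2}.\tag{4}$$

*With known margins, the same bound holds with $K_t(P)$ in place of $J_t(P)$.*

We now construct the test. Let $R_{ki}$ be the rank of the $i$th observation of $X_k$, and let $b_n$ be the largest power of two not exceeding $n^{1/3}$. Let $\widehat Q_{k\ell}$ be the empirical distribution of

$$\big(\lceil b_nR_{ki}/n\rceil,\ \lceil b_nR_{\ell i}/n\rceil\big),\qquad i=1,\ldots,n.$$

Put $G_{k\ell}=nI(\widehat Q_{k\ell})$ and $p_x=\Pr_{H_0}(G_{12}\ge x)$. The numbers $p_x$ depend only on $n$ and $x$. The test $\varphi^*$ rejects $H_0$ if, for some integer $x\ge1$,

$$\sum_{k<\ell}\mathbf 1\{G_{k\ell}\ge x\}-Np_x>\{x(x+1)Np_x/\alpha\}^{1/2}.\tag{5}$$

Thus $\varphi^*$ applies higher criticism (Donoho and Jin 2004) to the likelihood ratio statistics of the rank tables (cf. Hoeffding 1965). It does not involve $P$, $s$ or $\Delta$.

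We use the following asymptotic regime.

**Condition (S):** $d\to\infty$, $s/d\to0$ and $\ln s/\ln d\to\beta\in[0,1]$. If $\beta=0$, then either $s$ is bounded or $K_t(P)<\infty$ for some $t>1$.

Put $\gamma=\beta/(1-\beta)\in[0,\infty]$. With the convention $a/\infty=0$, define

$$\kappa_J(\beta)=\begin{cases}2/I(P),&\beta=0,\\[1mm] \displaystyle\sup_{1<t\le2}\frac1{J_t(P)}\Big(2-\gamma\,\frac{2-t}{t-1}\Big),&0<\beta<1,\\[3mm] 2/J_2(P),&\beta=1.\end{cases}\tag{6}$$

Define $\kappa_K(\beta)$ in the same way from $K_t(P)$. Then $0\le\kappa_K(\beta)\le\kappa_J(\beta)\le2/I(P)$.

The test works by finding pairs whose samples look more dependent than $P$. The following lemma identifies the law $Q$ that those samples resemble.

**Lemma 3.3:** *Let $c\in(\kappa_J(\beta),\infty]$. There is a law $Q$ with $D(Q\|P)<\infty$ such that*

$$I(Q)-2D(Q\|P)>2/c,$$

*and either $Q=P$, or $c<\infty$ and $cD(Q\|P)<\gamma$. The same holds with $\kappa_K$ in place of $\kappa_J$ and $D(Q\|\Pi)$ in place of $I(Q)$.*

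Our main result is that (6) is the exact constant.

**Theorem 3.2:** *The test $\varphi^*$ has level $\alpha$ for all $n$ and $d$. Under Condition (S), the following statements hold.*

(1) *If $\limsup n/\ln(d/s)<\kappa_J(\beta)$, every level $\alpha$ test for unknown margins has worst-case power at most $\alpha+o(1)$.*

(2) *If $\liminf n/\ln(d/s)>\kappa_J(\beta)$, the worst-case power of $\varphi^*$ tends to one.*

(3) *With known margins, (1) and (2) hold with $\kappa_K(\beta)$ in place of $\kappa_J(\beta)$, and with $\varphi^*$ replaced by another level $\alpha$ test that does not involve $P$, $s$ or $\Delta$.*

**Remark 3.1:** The tests in part (1) may depend on $P$ and $s$. Hence adaptation has no first-order cost. For a general test, the unfavourable margins may depend on the test. For a rank test, the bound holds whatever the margins are.

**Remark 3.2:** The difference between the two constants has a simple interpretation. Among polynomially many dependent pairs, some samples resemble a law $Q\ne P$, whose margins need not be uniform. Such a sample provides evidence $D(Q\|\Pi)$ per observation when the margins are known. Its ranks retain only $I(Q)$.

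The next theorem says when this loss occurs.

**Theorem 3.3:** *Suppose that $P$ has a square-integrable density $f$. For $1<t\le2$, we have $J_t(P)=K_t(P)$ if and only if $f^t$ is a constant multiple of a copula density. If this holds for no $t\in(1,2]$, then $\kappa_J(\beta)>\kappa_K(\beta)$ for all $\beta\in(0,1]$.*

## 4. Power of the adaptive test based on Kendall's tau

Let $\tau_{k\ell}$ be the sample Kendall's tau. Let $\omega_1=\mathrm E_{H_0}\tau_{12}^2$ and $\omega_2=\mathrm{Var}_{H_0}\sum_{k<\ell}\tau_{k\ell}^2$. The exact expressions in Shi et al. (2024, Section 2) give $\omega_1\sim4/(9n)$ and $\omega_2^{1/2}\sim4d/(9n)$ as $n,d\to\infty$. Their statistic is $C_\tau=\min\{1-F(M_\tau),1-\Phi(S_\tau)\}$, where

$$S_\tau=\omega_2^{-1/2}\sum_{k<\ell}(\tau_{k\ell}^2-\omega_1),\qquad M_\tau=\omega_1^{-1}\max_{k<\ell}\tau_{k\ell}^2-4\ln d+\ln\ln d.$$

Here $\Phi$ is the standard normal distribution function and $F(y)=\exp\{-(8\pi)^{-1/2}e^{-y/2}\}$.

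We consider rejection when $C_\tau<\alpha_d$, where $\alpha_d\to\alpha_0\in(0,1)$. Their asymptotic critical value has $\alpha_0=1-\sqrt{1-\alpha}$. For a law $Q$, let $\tau(Q)=\mathrm E\,\mathrm{sign}\{(U-U')(V-V')\}$, with $(U,V)$ and $(U',V')$ drawn independently from $Q$.

**Theorem 4.1:** *Assume Condition (S), $n\to\infty$, $n/\ln d\to c\in[0,\infty)$ and $ns/d\to\zeta\in[0,\infty)$. Then the size of the $C_\tau$ test tends to $\alpha_0$. Under a matching alternative, the following statements hold.*

(1) *Suppose that $c>0$ and some law $Q$ has $9c\,\tau(Q)^2>16$, with either $Q=P$ or $cD(Q\|P)<\beta$. Then the power tends to one.*

(2) *Suppose that $c=0$, or that $9c\,\tau(Q)^2<16$ whenever $cD(Q\|P)\le\beta$. Then the power tends to $\Phi\{\Phi^{-1}(\alpha_0)+9\zeta\tau(P)^2/4\}$.*

The assertion on size shows that the exact null $\alpha$-quantile of $C_\tau$ tends to $\alpha$ in this regime. Exact calibration of $C_\tau$ is therefore also covered.

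For $\beta=0$, the threshold of the test is $n\sim16\ln d/\{9\tau(P)^2\}$. For $s\sim d/\ln d$, its power tends to its size for every diverging $n=o(\ln d)$, whereas $\varphi^*$ needs only $O(\ln\ln d)$ observations. In fact, there is always a gap.

**Corollary 4.1:** *For every copula $P\ne\Pi$ and every $\beta\in[0,1]$, there is $c'>\kappa_J(\beta)$ with the following property. Under Condition (S) and $n\sim c'\ln(d/s)$, the power of $\varphi^*$ against a matching alternative tends to one, while the power and the size of the $C_\tau$ test both tend to $\alpha_0$.*

## 5. Application

### 5.1. Gaussian copulas

**Proposition 5.1:** *Let $P$ be the Gaussian copula with correlation $0<|\rho|<1$, so that $I(P)=-\frac12\ln(1-\rho^2)$. For $1<t\le2$, put*

$$w=\tfrac12\big\{1+\sqrt{1+4t(t-1)\rho^2}\big\},\qquad v=(w+t-1)/t.$$

*Then*

$$K_t(P)=I(P)-\frac{\ln\{1-(t-1)^2\rho^2\}}{2(t-1)},\qquad J_t(P)=I(P)+\frac{(2t-1)\ln v-\ln w}{2(t-1)}.$$

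*For all $\beta\in(0,1]$, we have $1<\kappa_J(\beta)/\kappa_K(\beta)\le2$. Moreover, $\kappa_J(1)/\kappa_K(1)\to2$ as $|\rho|\to1$.*

Table 1 evaluates the constants at the correlations used in Model 8(b) of Shi et al. (2024), with $\tau(P)=(2/\pi)\arcsin\rho$.

**Table 1.** Asymptotic critical values of $n/\ln(d/s)$, computed from the formulas.

| $\rho$ | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| $\beta=0$, $C_\tau$ | 10.59 | 7.30 | 5.10 | 3.50 |
| $\beta=0$, optimal, known or unknown margins | 8.96 | 5.94 | 3.92 | 2.41 |
| $\beta=1$, $C_\tau$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $\beta=1$, optimal, unknown margins | 5.70 | 4.02 | 2.84 | 1.89 |
| $\beta=1$, optimal, known margins | 4.48 | 2.97 | 1.96 | 1.20 |

### 5.2. A block copula

For general copulas, the cost of unknown margins is not bounded by any constant factor. Partition $[0,1)$ into intervals $A_1,A_2,\ldots$ with lengths $a_j\propto j^{-r}$. Let $P$ put mass $a_j$ uniformly on $A_j\times A_j$.

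**Proposition 5.2:** *Let $0<\beta<1$, $s=\lfloor d^\beta\rfloor$ and $\beta<2(r-1)<\beta/(1-\beta)$. Then $\kappa_J(\beta)>0$, so order $\ln d$ observations are needed with unknown margins. With known margins, a test based on $n=1$ observation has size tending to zero and worst-case power tending to one.*

## 6. Conclusion

For a fixed copula and a dependency graph of bounded degree, we have found the first-order minimax sample size for testing mutual independence under Condition (S). It is governed by $J_t$ for unknown margins and by $K_t$ for known margins. One rank test attains the first constant, while the adaptive Kendall test does not.

The results do not cover copulas that change with $d$, or unbounded degrees such as those of equicorrelation models. We make no claim about the power of $\varphi^*$ in small samples.

## Appendix 1.

We use the following known results.

**Lemma A.1** (van Erven and Harremoës 2014)**:** *For $t\ge1$, the divergence $D_t$ is additive over products and does not increase when a Markov kernel is applied to both arguments. On a Polish space, it is jointly lower semicontinuous under weak convergence. It is nondecreasing in $t$, and continuous on $[1,t_0]$ if $D_{t_0}$ is finite.*

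**Lemma A.2** (Types and Sanov's theorem, Dembo and Zeitouni 1998)**:** *Let $H$ denote entropy. For a vector $z$ of $j$ nonnegative integers with sum $n$, the multinomial coefficient satisfies*

$$(n+1)^{-j}e^{nH(z/n)}\le\binom nz\le e^{nH(z/n)}.$$

*If $\widehat P_n$ is the empirical law of $n$ draws from $P$ and $\Gamma$ is weakly closed, then*

$$\limsup n^{-1}\ln\Pr(\widehat P_n\in\Gamma)\le-\inf_{Q\in\Gamma}D(Q\|P).$$

**Lemma A.3** (Sion 1958)**:** *Let a continuous real function on a product of two convex subsets of Euclidean spaces be concave in its first argument and convex in its second. If one set is compact, the supremum over the first argument and the infimum over the second may be interchanged.*

**Lemma A.4** (Ramsey's theorem)**:** *If the $j$-element subsets of $\mathbb N$ are given finitely many colours, some infinite set has all its $j$-element subsets of one colour.*

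**Lemma A.5:** *Under $H_0$, $S_\tau$ converges in distribution to $N(0,1)$ as $n,d\to\infty$* (Mao 2018, Theorem 1)*. By the classical representation of the inversion count, $\tau_{12}$ has the law of $1-4\sum_{j=1}^nV_j/\{n(n-1)\}$, where the $V_j$ are independent and uniform on $\{0,\ldots,j-1\}$.*

## Appendix 2.

We first record two elementary facts.

*Change of measure.* If $D(Q\|R)<\infty$ and $Q^{\otimes n}(B_n)\to1$, then

$$R^{\otimes n}(B_n)\ge e^{-nD(Q\|R)-o(n)}.\tag{A1}$$

Indeed, data processing gives $nD(Q\|R)\ge-Q^{\otimes n}(B_n)\ln R^{\otimes n}(B_n)-\ln2$.

*A variance bound.* Let $\xi_1,\ldots,\xi_d$ have common law $m$ and a dependency graph of degree at most $\Delta\ge0$. Let $h$ be bounded and symmetric, with $\int h(\xi,\cdot)\,\mathrm dm=0$ for all $\xi$. For any set $E$ of nonadjacent pairs,

$$\mathrm E\Big\{\sum_{\{k,\ell\}\in E}h(\xi_k,\xi_\ell)\Big\}^2\le\binom{2\Delta+2}2|E|\int h^2\,\mathrm dm^{\otimes2}.\tag{A2}$$

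To see this, take two pairs $\{k,\ell\}$ and $\{k',\ell'\}$ in $E$. If $k'$ is neither equal nor adjacent to $k$ or $\ell$, then $\xi_{k'}$ is independent of $(\xi_k,\xi_\ell,\xi_{\ell'})$, and the cross moment vanishes. The same applies to $\ell'$. Each pair therefore has at most $\binom{2\Delta+2}2$ nonzero cross moments, and Cauchy–Schwarz bounds each by $\int h^2\,\mathrm dm^{\otimes2}$.

**Proof of Lemma 2.1:** We include the short proof for completeness. For $Q\ll P_{[b]}$ and strictly positive probability vectors $\mu,\nu$, consider

$$(t-1)D(Q\|\mu\otimes\nu)-tD(Q\|P_{[b]})=H(Q)+\sum_{i,j}Q(i,j)\ln\frac{P_{[b]}(i,j)^t}{(\mu_i\nu_j)^{t-1}}.$$

This is concave in $Q$ and convex in $(\mu,\nu)$. Its maximum over $Q$ is $(t-1)D_t(P_{[b]}\|\mu\otimes\nu)$. Taking uniform $\mu,\nu$ proves the assertion for $K_t$.

The infimum over $(\mu,\nu)$ is the function in (2), which equals

$$H(Q)+(t-1)\{H(Q^{(1)})+H(Q^{(2)})\}+t\,\mathrm E_Q\ln P_{[b]}.$$

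It is continuous and concave. Vectors $\mu,\nu$ with a zero entry give $D_t(P_{[b]}\|\mu\otimes\nu)=\infty$, so they do not affect $J_t$. Lemma A.3 now gives (2). ■

**Proof of Lemma 2.2:** By data processing, both sequences are nondecreasing and bounded by the claimed limits. Identify a law on the grid with the law that spreads each mass uniformly over its cell. This preserves divergences and products, and $Q_{[b]}\to Q$ weakly. Lower semicontinuity gives the first limit.

Next, choose $\mu_b,\nu_b$ with $D_t(P_{[b]}\|\mu_b\otimes\nu_b)\le J_t(P_{[b]})+1/b$. Along a subsequence, they converge weakly to laws $\mu,\nu$ on $[0,1]$. Hence

$$J_t(P)\le D_t(P\|\mu\otimes\nu)\le\lim_bJ_t(P_{[b]}).$$

To obtain (3), insert $Q_{[b]}$ in (2) and let $b\to\infty$. ■

**Proof of Lemma 3.1:** Fix $\delta\in(0,1)$ and an integer $M\ge n$. For an integer matrix $z\in\mathbb N^{d\times n}$, let $\bar\varphi(z)$ be the average of $\varphi$ over $z+[0,1]^{d\times n}$.

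For a set $A\subset\mathbb N$ of size $nd$ and a rank matrix $R$, let $z(A,R)$ have as its $(k,i)$ entry the $\{(k-1)n+R_{ki}\}$th smallest element of $A$. Colour $A$ by the vector

$$\big(\delta\lfloor\bar\varphi(z(A,R))/\delta\rfloor\big)_R.$$

By Lemma A.4, there are integers $z_1<z_2<\cdots$ whose $nd$-element subsets all have the same colour $(\varphi'(R))_R$. This defines the rank test $\varphi'$.

For $k\le d$ and $j\le M$, put $y_{kj}=z_{(k-1)M+j}$, and let $\theta_{kj}$ be independent $U[0,1-\delta]$ variables. Let the $k$th margin $F_k$ be the equal mixture of the uniform laws on the $M$ intervals $y_{kj}+\theta_{kj}+[0,\delta]$. Generate the data as $F_k^{-1}(U_{ki})$, where $U$ is a sample from the given copula, independent of $\theta$.

Put $j_{ki}=\lceil MU_{ki}\rceil$. With probability at least $1-dn^2/M$, the indices $j_{k1},\ldots,j_{kn}$ are distinct for every $k$. Condition on such a $U$. The data entries are then independent, and the $(k,i)$ entry is uniform on a subinterval of length $1-\delta$ of $y_{kj_{ki}}+[0,1]$.

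The conditional mean of $\varphi$ is therefore within $nd\delta$ of $\bar\varphi((y_{kj_{ki}}))$. This in turn is within $\delta$ of $\varphi'$ evaluated at the ranks of $U$. The total error is at most $(nd+1)\delta+dn^2/M$, which can be made smaller than $\epsilon$. ■

**Proof of Lemma 3.2:** Let $\mathcal L=\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$, and define $\widetilde{\mathcal L}$ by replacing $L$ with $\widetilde L=L\mathbf 1\{L\le T\}$. Then $\widetilde{\mathcal L}\le\mathcal L$ and

$$\mathrm E_0\widetilde{\mathcal L}=(1-\eta_1/s)^s\ge1-\eta_1.$$

Put $v=\int\widetilde L^2\,\mathrm dm^{\otimes2}$. Expand $\mathrm E_0\widetilde{\mathcal L}^2$ using two independent matchings $\mathcal M,\mathcal M'$. Their union consists of paths and alternating cycles, where a common pair counts as a cycle of length two. The expectation factorises over these components.

A path contributes at most one, as is seen by repeatedly integrating out an endpoint. A cycle of length $2j$ contributes at most $v^j$, by Cauchy–Schwarz applied to the products over its two matchings. Thus $\mathrm E_0\widetilde{\mathcal L}^2\le\mathrm Ev^Y$, where $Y$ counts the pairs of $\mathcal M$ that lie in cycles.

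If $Y=j\ge1$, then $\mathcal M'$ perfectly matches the vertices of some $j$ pairs of $\mathcal M$. Writing $(a)_j$ for a falling factorial, we get

$$\Pr(Y=j)\le\binom sj(2j-1)!!\,\frac{2^j(s)_j}{(d)_{2j}}\le\frac{s^j}{j!}\,2^jj!\,\frac{(2s)^j}{(d/2)^{2j}}=\Big(\frac{16s^2}{d^2}\Big)^j.$$

Hence $\mathrm E_0\widetilde{\mathcal L}^2\le1+\sum_{j\ge1}\eta_2^j\le1+2\eta_2$, and $\mathrm E_0(\widetilde{\mathcal L}-1)^2\le2\eta_1+2\eta_2$. The result follows from $\mathrm E_0|\mathcal L-1|\le\eta_1+\mathrm E_0|\widetilde{\mathcal L}-1|$. ■

**Proof of Theorem 3.1:** Assume $J_t(P)<\infty$, since otherwise there is nothing to prove. Let $m$ be the uniform law on permutations of $\{1,\ldots,n\}$. Let $L$ be the density of the two rank vectors of a sample from $P$.

Ranking with independent random tie-breaking is a Markov kernel. It maps $(\mu\otimes\nu)^{\otimes n}$ to $m\otimes m$ for *every* $\mu$ and $\nu$. Applying Lemma A.1 and then minimising over $\mu,\nu$ gives

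$$\int L^t\,\mathrm dm^{\otimes2}\le e^{(t-1)nJ_t(P)}.\tag{A3}$$

Take $T=d^2/s$ in Lemma 3.2, and put $\eta=sT^{1-t}e^{(t-1)nJ_t(P)}$. This is the quantity in braces in (4). By (A3), $\eta_1\le\eta$ and $\eta_2\le16\eta$. If $\eta\le1/32$, the total variation distance is at most $(\eta+\sqrt{34\eta})/2\le6\sqrt\eta$. Otherwise $6\sqrt\eta>1$.

Now take $\varphi'$ from Lemma 3.1. Its size is at most $\alpha+\epsilon$. Averaging over the matching alternatives and the random margins gives

$$\inf_{\mathcal A}\mathrm E\varphi\le\mathrm E_{\mathbb P_1}\varphi'+\epsilon\le\alpha+6\sqrt\eta+2\epsilon.$$

Let $\epsilon\to0$.

For known margins with $K_t(P)<\infty$, take $m$ uniform on $[0,1]^n$ and $L=\mathrm dP^{\otimes n}/\mathrm d\Pi^{\otimes n}$. Then (A3) holds with equality for $K_t$, and Lemma 3.2 applies directly to $\varphi$. ■

**Proof of Lemma 3.3:** If $\beta=0$ or $c=\infty$, take $Q=P$.

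Otherwise, it suffices to find a law $Q'\ll P_{[b]}$ on some grid that satisfies both inequalities with $P_{[b]}$ in place of $P$. Indeed, define $\mathrm dQ/\mathrm dP=Q'(i,j)/P_{[b]}(i,j)$ on cell $(i,j)$. Then $D(Q\|P)=D(Q'\|P_{[b]})$ and $I(Q)\ge I(Q')$.

If $\beta=1$, then $\gamma=\infty$. By Lemma 2.2, $J_2(P_{[b]})>2/c$ for some $b$. Take $Q'$ to be a maximiser in (2) at $t=2$.

Let $0<\beta<1$. Define the continuous concave functions

$$g_1(Q')=\gamma-cD(Q'\|P_{[b]}),\qquad g_2(Q')=c\{I(Q')-2D(Q'\|P_{[b]})\}-2,$$

and put $\Psi_b(t)=\max_{Q'}\{(2-t)g_1(Q')+(t-1)g_2(Q')\}$ for $t\in[1,2]$. The function $\Psi_b$ is continuous, and $\Psi_b(1)=\gamma>0$. For $t>1$, (2) gives

$$\Psi_b(t)=(2-t)\gamma+(t-1)\{cJ_t(P_{[b]})-2\}.$$

Since $c>\kappa_J(\beta)$, Lemma 2.2 shows that $\Psi_b(t)$ increases to a positive, possibly infinite, limit for each $t$. The increasing open sets $\{\Psi_b>0\}$ cover $[1,2]$, so one of them is all of $[1,2]$. For this $b$, Lemma A.3 gives

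$$\max_{Q'}\min\{g_1(Q'),g_2(Q')\}=\min_{1\le t\le2}\Psi_b(t)>0,$$

as required. For $\kappa_K$, use the second assertion of Lemma 2.1 and $D(Q\|\Pi)\ge D(Q'\|\Pi_{[b]})$ in the same argument. ■

**Proof of Theorem 3.2:** Put $\lambda=\ln(d/s)$. Then $\lambda\to\infty$ and $\ln s/\lambda\to\gamma$.

*Lower bounds.* The logarithm of the quantity in braces in (4) is

$$(2-t)\ln s-(t-1)\{2\lambda-nJ_t(P)\}.\tag{A4}$$

If $0<\beta<1$, the assumption in (1) gives a $t$ for which (A4) tends to $-\infty$. If $\beta=1$, take $t=2$. The same argument with $K_t$ treats known margins.

For $\beta=0$, it suffices to treat known margins, because the two constants agree. We may assume $I(P)<\infty$. If $K_t(P)<\infty$ for some $t>1$, then $K_t(P)\to I(P)$ as $t\downarrow1$, and we use (A4) with $K_t$ and $t$ close to one.

Otherwise $s$ is bounded. Since a test may ignore observations, we can take $n=\lfloor(2-2\delta)\ln d/I(P)\rfloor$ for some $\delta\in(0,1)$. Apply Lemma 3.2 with $L=\mathrm dP^{\otimes n}/\mathrm d\Pi^{\otimes n}$ and $T=d^{2-\delta}$. The law of large numbers for $\ln L$ under $P^{\otimes n}$ gives $\eta_1\to0$. Also $\eta_2\le16s^2d^{-\delta}\to0$. This proves the lower bounds.

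*The two tests and their level.* For unknown margins, let $\xi_k$ be the $k$th rank vector. For known margins, let $\xi_k$ be the sample of $X_k$, and replace $G_{k\ell}$ by $n$ times the divergence of the empirical $b_n\times b_n$ histogram from $\Pi_{[b_n]}$.

In both cases, let $m$ be the law of $\xi_k$, and let $B_x$ be the symmetric event $\{G\ge x\}$, with null probability $p_x$. Define

$$g_x(\xi)=m\{\xi':(\xi,\xi')\in B_x\},\qquad h_x(\xi,\xi')=\mathbf 1_{B_x}(\xi,\xi')-g_x(\xi)-g_x(\xi')+p_x.$$

Reject if $W_x=\sum_{k<\ell}h_x(\xi_k,\xi_\ell)$ exceeds $\{x(x+1)Np_x/\alpha\}^{1/2}$ for some integer $x\ge1$. For ranks, $G$ depends only on the relative permutation, so $g_x\equiv p_x$ and this rule is (5).

The kernel $h_x$ has zero conditional means and $\int h_x^2\,\mathrm dm^{\otimes2}\le p_x$. By (A2) with $\Delta=0$ and Chebyshev's inequality, the size is at most $\sum_{x\ge1}\alpha/\{x(x+1)\}=\alpha$.

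*The null tail.* Under $H_0$, a rank table $z$ with the prescribed margins $z^{(1)},z^{(2)}$ has probability

$$\binom nz\Big/\Big\{\binom n{z^{(1)}}\binom n{z^{(2)}}\Big\}\le(n+1)^{2b_n}e^{-nI(z/n)},$$

by Lemma A.2. For known margins, a histogram $z$ has probability at most $e^{-nD(z/n\|\Pi_{[b_n]})}$. There are at most $(n+1)^{b_n^2}=e^{o(n)}$ tables. In both cases, uniformly in $x$,

$$p_x\le e^{-x+o(n)}.\tag{A5}$$

*The tail under $P$.* To prove (2), we may pass to a subsequence with $n/\lambda\to c\in(\kappa_J(\beta),\infty]$. In particular, $n\to\infty$. Take $Q$ from Lemma 3.3 and write $D=D(Q\|P)$. Choose $a$ with $2D+2/c<a<I(Q)$, and put $x=\lceil an\rceil$.

Since $Q\ll P$, its margins are continuous. Its copula $Q^*$ satisfies $I(Q^*)=I(Q)$. By Lemma 2.2, $I(Q^*_{[b]})>a$ for some fixed power of two $b$.

For large $n$, the $b\times b$ rank table is obtained by merging cells of the $b_n\times b_n$ table. Under $Q^{\otimes n}$, it converges in probability to $Q^*_{[b]}$, by the Glivenko–Cantelli theorem and the law of large numbers. Data processing therefore gives $Q^{\otimes n}(B_x)\to1$. By (A1),

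$$q:=P^{\otimes n}(B_x)\ge e^{-nD-o(n)}.$$

Together with (A5), this yields

$$\frac{nd\sqrt{p_x}}{sq}\le\exp\{-n(a/2-D-1/c)+o(n)\}\to0.\tag{A6}$$

If $Q=P$, then $q\to1$. Otherwise $cD<\gamma$, so $sq\to\infty$. In either case,

$$(1-q)/(sq)\to0.\tag{A7}$$

*Power.* Fix a law in $\mathcal A$ and $s$ of its pairs with copula $P$. These pairs are edges of the dependency graph, since $P\ne\Pi$. Let $Z$ count those for which $B_x$ occurs. Then

$$W_x\ge Z-\sum_{\text{edges}}\{g_x(\xi_k)+g_x(\xi_\ell)\}+\sum_{\text{nonadjacent pairs}}h_x(\xi_k,\xi_\ell).$$

Each indicator in $Z$ is independent of all but at most $\Delta(2\Delta+2)$ of them. Thus $\mathrm EZ=sq$ and $\mathrm{Var}\,Z\le\Delta(2\Delta+2)sq(1-q)$. The sum over edges is nonnegative with mean at most $\Delta dp_x$. The last sum has second moment $O(d^2p_x)$ by (A2).

By (A6) and (A7), $W_x\ge sq/2$ with probability tending to one, uniformly over $\mathcal A$. The rejection threshold is $O(nd\sqrt{p_x})=o(sq)$. This proves (2).

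For known margins, use the second version of Lemma 3.3 and choose $2D+2/c<a<D(Q\|\Pi)$. The histogram on a fixed grid converges to $Q_{[b]}$, so Lemma 2.2 again gives $Q^{\otimes n}(B_x)\to1$. The rest of the argument is unchanged. ■

**Proof of Theorem 3.3:** We first give a sufficient condition for optimality in (1). Suppose that $g_0,h_0$ are positive densities and that

$$Z_0=\int f^t(g_0\otimes h_0)^{1-t}\,\mathrm d\Pi<\infty.$$

Suppose also that the law $Q$ with density $f^t(g_0\otimes h_0)^{1-t}/Z_0$ has marginal densities $g_0,h_0$. We claim that

$$(t-1)J_t(P)=\ln Z_0.\tag{A8}$$

Let $P\ll\mu\otimes\nu$, and let $g,h$ be the densities of the absolutely continuous parts of $\mu,\nu$. By Jensen's inequality,

$$e^{(t-1)D_t(P\|\mu\otimes\nu)}=Z_0\,\mathrm E_Q\Big(\frac{g\otimes h}{g_0\otimes h_0}\Big)^{1-t}\ge Z_0\exp\Big[(t-1)\Big\{\int g_0\ln\frac{g_0}g+\int h_0\ln\frac{h_0}h\Big\}\Big]\ge Z_0.$$

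Equality holds at $(g_0,h_0)$, which proves (A8). Taking $g_0=h_0=1$ proves the 'if' part.

Conversely, suppose that one margin of $f^t$, say $\psi(u)=\int f(u,v)^t\,\mathrm dv$, is not almost everywhere constant. Take $\nu$ uniform and $\mu$ with density proportional to $\psi^{1/t}$. Strict Jensen's inequality gives

$$e^{(t-1)J_t(P)}\le\Big(\int\psi^{1/t}\Big)^t<\int\psi=e^{(t-1)K_t(P)}.$$

The last assertion is now immediate for $\beta=1$. For $0<\beta<1$, the function maximised in the definition of $\kappa_K(\beta)$ is continuous, negative near $t=1$ and positive at $t=2$. It attains a positive maximum at some $t$, and there $J_t(P)<K_t(P)$. ■

**Proof of Theorem 4.1:** *The null tail.* By Lemma A.5, for fixed $z>0$,

$$\mathrm E_{H_0}e^{(n-1)z\tau_{12}}=\prod_{j=1}^n\frac{\sinh(2jz/n)}{j\sinh(2z/n)}\le\exp\Big\{n\int_0^1\ln\frac{\sinh 2zu}{2zu}\,\mathrm du+o(n)\Big\}.$$

If $x_n\to x>0$, then Markov's inequality with $z=9x/4$ and symmetry give

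$$\Pr\nolimits_{H_0}(|\tau_{12}|\ge x_n)\le e^{-n\chi(x)+o(n)},\qquad\chi(x)=\frac{9x^2}4-\int_0^1\ln\frac{\sinh(9xu/2)}{9xu/2}\,\mathrm du.\tag{A9}$$

The function $\chi$ is continuous. Since $\ln(\sinh y/y)<y^2/6$ for $y>0$, we have $\chi(x)>9x^2/8$.

*The maximum.* The test rejects exactly when $S_\tau>\Phi^{-1}(1-\alpha_d)$ or $\max|\tau_{k\ell}|>x_d$, where

$$x_d^2=\omega_1\{4\ln d-\ln\ln d+F^{-1}(1-\alpha_d)\}.$$

If $c=0$, then $x_d>1$ eventually, and the maximum never causes rejection.

Let $c>0$, so that $x_d\to x=4/(3\sqrt c)$. Since $c\chi(x)>2$, (A9) and a union bound show that, with probability tending to one, no independent pair exceeds $x_d$.

In case (1), the law of large numbers for U-statistics gives $Q^{\otimes n}(|\tau_{12}|>x_d)\to1$. If $Q=P$, the assertion follows. Otherwise (A1) gives $sP^{\otimes n}(|\tau_{12}|>x_d)\to\infty$. The $s$ dependent pairs are mutually independent, so the power tends to one.

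In case (2), consider the weakly compact set $\Gamma=\{Q:D(Q\|P)\le\beta/c\}$. Each $Q\in\Gamma$ has continuous margins, so the discontinuities of the Kendall kernel are $Q^{\otimes2}$-null. Hence $\tau(\cdot)$ is weakly continuous at every point of $\Gamma$. There are therefore $x'<x$ and an open set $O\supset\Gamma$ on which $|\tau|<x'$.

The complement of $O$ is compact. By lower semicontinuity, the infimum of $D(\cdot\|P)$ on it exceeds $\beta/c$. Lemma A.2 gives $s\Pr(\widehat P_n\notin O)\to0$. Since $\tau(\widehat P_n)=(1-1/n)\tau_{12}$, no dependent pair exceeds $x_d$ either, with probability tending to one.

*The sum.* Replace the sample of the second variable in each dependent pair by an independent copy. The resulting statistic $S_\tau^0$ has the null distribution.

At most $sd$ independent pairs involve a replaced variable. Apply (A2) to these pairs, both before and after the replacement, with kernel $\tau_{k\ell}^2-\omega_1$. The null second moment of this kernel is $\omega_2/N$. Their contribution to $S_\tau-S_\tau^0$ is thus $O_p\{(s/d)^{1/2}\}=o_p(1)$.

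For each dependent pair, the difference of the two squared taus converges to $\tau(P)^2$ in $L_1$. These pairs contribute

$$s\,\omega_2^{-1/2}\{\tau(P)^2+o_p(1)\}=9\zeta\tau(P)^2/4+o_p(1).$$

Lemma A.5 now gives both the assertion on size and part (2). ■

**Proof of Corollary 4.1:** If $n\sim c'\ln(d/s)$ with $c'>0$, then Theorem 4.1 applies with $\zeta=0$ and $c=(1-\beta)c'$. For $\beta=1$, any finite $c'>\kappa_J(1)$ works.

Let $\beta<1$, and define

$$\tau_*=\sup\{|\tau(Q)|:16D(Q\|P)\le9\beta\,\tau(Q)^2\}.$$

If $9c\tau_*^2<16$, then case (2) of Theorem 4.1 holds. Indeed, a law with $cD(Q\|P)\le\beta$ and $9c\,\tau(Q)^2\ge16$ would be admissible in this supremum and have $|\tau(Q)|>\tau_*$. By Theorem 3.2, it remains to prove that

$$9(1-\beta)\kappa_J(\beta)\,\tau_*^2<16.\tag{A10}$$

This is clear if $\tau_*=0$. Otherwise, take an admissible $Q$ with $x=|\tau(Q)|>0$. Choose $x_n\uparrow x$ so slowly that $Q^{\otimes n}(|\tau_{12}|\ge x_n)\to1$. If $I(Q)<\infty$, comparison of (A9) with (A1) for $R=Q^{(1)}\otimes Q^{(2)}$ gives $I(Q)\ge\chi(x)$. This inequality is trivial if $I(Q)=\infty$.

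Also $D(Q\|P)\le9\beta x^2/16\le\beta\chi(x)/2$. By (3),

$$J_t(P)\ge\frac{\chi(x)}2\Big(2-\frac{\beta t}{t-1}\Big)=\frac{(1-\beta)\chi(x)}2\Big(2-\gamma\,\frac{2-t}{t-1}\Big).$$

Thus $(1-\beta)\kappa_J(\beta)\le2/\chi(x)$ for $0<\beta<1$. For $\beta=0$, we have $Q=P$, and the same bound follows from $I(P)\ge\chi(x)$. Let $x\to\tau_*$ and use $\chi(\tau_*)>9\tau_*^2/8$ to obtain (A10). ■

**Proof of Proposition 5.1:** Work on the normal scale. Put $a=t-1$, take $\mu=\nu=N(0,v)$ with $v\ge1$, and write $w=tv-a$. After a rotation, $P$ has independent coordinates with variances $1\pm\rho$. Two Gaussian integrals give

$$e^{aD_t(P\|\mu\otimes\nu)}=(1-\rho^2)^{-a/2}\,v^t\,(w^2-a^2\rho^2)^{-1/2}.$$

Taking $v=1$ gives $K_t(P)$.

The tilted law $Q$ in the proof of Theorem 3.3 is centred normal, with variances $v(1\pm\rho)/(w\mp a\rho)$ in the rotated coordinates. Each of its original coordinates has variance

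$$v\,\frac{w+a\rho^2}{w^2-a^2\rho^2}.$$

This equals $v$ exactly when $w^2-w=ta\rho^2$, and in that case $w^2-a^2\rho^2=vw$. Formula (A8) gives $J_t(P)$.

The variance condition fails at $v=1$, so Theorem 3.3 gives $\kappa_J(\beta)>\kappa_K(\beta)$ for $\beta>0$. Since $K_2(P)=2I(P)$, we have $\kappa_K(\beta)\ge1/I(P)$, while $\kappa_J(\beta)\le2/I(P)$. Finally, as $|\rho|\to1$, $I(P)\to\infty$ and $J_2(P)-I(P)\to\frac12\ln(27/16)$. Hence $K_2(P)/J_2(P)\to2$. ■

**Proof of Proposition 5.2:** Put $Z_t=\sum_ja_j^{t/(2t-1)}$. If $Z_t<\infty$, let $\mu=\nu$ spread mass $w_j=a_j^{t/(2t-1)}/Z_t$ uniformly over $A_j$. Then

$$e^{(t-1)J_t(P)}\le\sum_ja_j^tw_j^{2-2t}=Z_t^{2t-1}.$$

At $t_0=2/(2-\beta)$, we have $rt_0/(2t_0-1)=2r/(2+\beta)>1$. Hence $J_t(P)<\infty$ for $t$ slightly larger than $t_0$. The bracket in (6) is positive for $t>t_0$, so $\kappa_J(\beta)>0$.

The assumptions allow us to choose $\theta$ with $2/(2r-1)<\theta<\beta/(r-1)$. Given one observation with uniform margins, reject if two coordinates lie in the same interval $A_j$ with $j>d^\theta$. The size is at most

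$$N\sum_{j>d^\theta}a_j^2=O\big(d^{2-\theta(2r-1)}\big)\to0.$$

Under an alternative, consider $s$ pairs with copula $P$. The number of them that cause rejection has mean

$$s\sum_{j>d^\theta}a_j\asymp d^{\beta-\theta(r-1)}\to\infty.$$

Its variance is at most $\Delta(2\Delta+2)$ times its mean. Chebyshev's inequality completes the proof. ■
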